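# Tolerance analysis at degenerate solutions of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tolerances of the objective function coefficients are easy to compute at a non-degenerate optimal vertex, and NP-hard to compute in general. We ask how their difficulty depends on the degree of degeneracy, that is, on the number $\sigma\ge1$ of zero basic variables. We show that one linear program yields an admissible symmetric tolerance within a factor $200\sqrt\sigma$ of the maximal one, whatever the size of the problem. The order $\sqrt\sigma$ is exact for this program. Under the Strongish Planted Clique Hypothesis, no algorithm that is fixed-parameter tractable in $\sigma$ achieves a factor $\sigma^{1/3-\varepsilon}$. Non-symmetric tolerances behave differently: unless FPT = W[1], no such algorithm approximates them within any computable function of $\sigma$. In the lower bounds, a prescribed subset of the coefficients is perturbed.

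**Keywords:** *Linear programming, tolerance analysis, degeneracy, affine decision rules, approximation algorithms.*

**Notation**

| | |
|---|---|
| $A_{i\bullet}$, $A_P$ | row $i$ of $A$; the columns of $A$ with indices in $P$ |
| $\lvert A\rvert$ | entrywise absolute value |
| $e$ | the all-ones vector |
| $[u,v]$ | the box of all $x$ with $u\le x\le v$ |
| $\mathcal N$ | the encoding length of an instance |

## 1 Introduction

A tolerance tells a decision maker how far the data of a linear program may move, all at once, before a given solution stops being optimal. Wendell [18] introduced the symmetric tolerance, and Wondolowski [19] allowed individual lower and upper ranges. Hladík [6] gave an algorithm that finds maximal individual tolerances for any explicit system of linear inequalities. He also proved that the maximal symmetric tolerance of an optimal solution is NP-hard to compute.

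What separates these two results is degeneracy. A non-degenerate vertex has a short explicit optimality criterion, whereas a degenerate one may need exponentially many inequalities. This raises the question studied here: *if a vertex has $\sigma$ zero basic variables, can we efficiently recover a fraction of its tolerances that depends on $\sigma$ alone?* The answer is yes for symmetric tolerances and, unless FPT = W[1], no for non-symmetric ones.

The guarantees known to us depend on the number $n$ of perturbed coefficients. The method of Khot and Naor [11] gives a randomized $O(\sqrt{n/\log n})$-approximation, which is optimal for regions given by an oracle. Eisenbrand et al. [5] recently extended it to zonotopes. Our $O(\sqrt\sigma)$ bound is deterministic, comes with a certificate, and has smaller order whenever $\sigma=o(n/\log n)$.

The linear program we use is the affine decision rule of Ben-Tal et al. [1]; see also the containment test in [17]. Our contribution is its analysis. Square-root bounds in the number of *uncertain parameters* were proved for covering problems [2] and zonotope containment [12], and Leclère [14] characterized when affine rules are always exact. We bound the loss by the number of *auxiliary variables*. For a centrally symmetric system, an $O(\sqrt\sigma)$ bound follows from the Kadec–Snobar theorem [8]. Optimality systems need not be symmetric, and then the shape of the perturbations matters: for a cross-polytope the loss can be $\sigma$ [14, Example 2].

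Section 2 treats general linear systems and proves the main bound. Section 3 applies it to linear programming and gives the two complexity results. We do not determine the best exponent achievable by arbitrary algorithms for symmetric tolerances. Under the planted clique hypothesis stated in Section 3.1.3, it lies between $1/3$ and $1/2$.

## 2 Linear systems with auxiliary variables

Let $D\in\mathbb R^{m\times n}$, $E\in\mathbb R^{m\times\sigma}$ and $d\in\mathbb R^m$. Consider the system
$$Dx+Ey\le d. \tag{1}$$
Let $\mathcal X$ be the set of those $x$ for which (1) has a solution $y$, and fix $x^*\in\mathcal X$. A box is *admissible* if it lies in $\mathcal X$. Given perturbation rates $x^\Delta\ge0$, the *maximal symmetric tolerance* $\delta^*$ is the supremum of those $\delta\ge0$ for which $[x^*-\delta x^\Delta,x^*+\delta x^\Delta]$ is admissible. The framework of [6] is the case $\sigma=0$.

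### 2.1 Affine certificates

Call a vector $t\ge0$ *certified* if there are $y\in\mathbb R^\sigma$ and $Y\in\mathbb R^{\sigma\times n}$ with
$$Dx^*+Ey+|D\operatorname{diag}(t)+EY|\,e\le d. \tag{2}$$
In that case $[x^*-t,x^*+t]$ is admissible, because $(x^*+\operatorname{diag}(t)u,\;y+Yu)$ solves (1) for every $u\in[-e,e]$.

Let $\delta^{\rm a}$ be the supremum of those $\delta$ for which $\delta x^\Delta$ is certified. After the usual linearization of absolute values, it is the value of a linear program of polynomial size. For $\sigma=0$ this program reduces to Wendell's formula.

### 2.2 Symmetric tolerances

**Theorem 1.** *Let $\sigma\ge1$ and $t\ge0$. If $[x^*-t,x^*+t]$ is admissible, then $t/(200\sqrt\sigma)$ is certified. In particular,*
$$\delta^{\rm a}\le\delta^*\le200\sqrt\sigma\,\delta^{\rm a}.$$

We first normalize the problem. Put
$$a_j:=\operatorname{diag}(t)D_{j\bullet}^T,\qquad b_j:=E_{j\bullet}^T,\qquad s_j(y):=d_j-D_{j\bullet}x^*-b_j^Ty,\qquad R:=200\sqrt\sigma.$$
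The assumption reads
$$\forall u\in[-e,e]\ \ \exists y\ \ \forall j:\quad a_j^Tu\le s_j(y). \tag{3}$$
It suffices to find $\theta$ and $Y$ such that
$$\|a_j+Y^Tb_j\|_1\le R\,s_j(\theta)\quad\text{for all } j, \tag{4}$$
since $(\theta,Y/R)$ then certifies $t/R$.

In (3), convex combinations of the vectors $y$ chosen for the vertices of the cube serve the whole cube. We may therefore add sufficiently wide lower and upper bounds on $y$ to the system. Next, the right-hand sides $d$ for which (4) is solvable form a projection of a polyhedron, hence a closed set. We may thus increase all $d_j$ by an arbitrarily small positive amount. After these changes,
$$\mathcal Y:=\{y\mid s_j(y)\ge0\ \ \forall j\}$$
is a full-dimensional polytope, every $s_j$ is positive in its interior, and the $b_j$ span $\mathbb R^\sigma$.

A *list* $L$ is a finite sequence of pairs $(j_i,w_i)$, $i=1,\dots,k$, each consisting of a row index and a weight $w_i\ge0$. Indices may repeat. Define
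$$\ell_L(y):=\sum_iw_is_{j_i}(y),\qquad C(L):=\max_{y\in\mathcal Y}\ell_L(y),\qquad M(L):=\sum_iw_i^2b_{j_i}b_{j_i}^T,$$
$$F_p(L):=\min_{z\in\mathbb R^\sigma}\Big(\sum_iw_i^2\big((a_{j_i})_p+b_{j_i}^Tz\big)^2\Big)^{1/2},\qquad F(L):=\sum_{p=1}^nF_p(L).$$

We will show that (3) bounds the total least-squares error $F$ by the cost $C$. If (4) had no solution, we could extend a list so that its error grows too fast for this bound.

The first lemma uses the classical density of least Fisher information on an interval; see, e.g., [3].

**Lemma 1.** *Let $V\subseteq\mathbb R^k$ be a subspace with orthogonal projector $\Pi$. There is a random vector $\zeta\in V\cap[-e,e]$ such that $\mathbb E|\alpha^T\zeta|\ge\|\Pi\alpha\|_2/(4\pi)$ for every $\alpha\in\mathbb R^k$.*

*Proof.* Let $\xi$ have the density $\varphi(\xi)=\prod_i\cos^2(\pi\xi_i/2)$ on $[-e,e]$. Extended by zero, $\varphi$ is continuously differentiable. For a unit vector $v$, inside the cube we have
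$$\partial_v\varphi/\varphi=-\pi\sum_iv_i\tan(\pi\xi_i/2).$$
The tangents are independent, with mean $0$ and variance $1$. Hence $\int|\partial_v\varphi|\le\pi$ by the Cauchy–Schwarz inequality.

Let $\xi'$ be the point of $(\xi+V)\cap[-e,e]$ nearest to the origin, and put $\zeta:=(\xi-\xi')/2\in V\cap[-e,e]$. Fix $\alpha$ with $\kappa:=\|\Pi\alpha\|_2>0$, and take $v:=\Pi\alpha/\kappa$.

On a line parallel to $v$, the point $\xi'$ is constant, so $\alpha^T\zeta$ is affine with slope $\kappa/2$. The condition $|\alpha^T\zeta|\le\lambda$ thus holds on a segment of length at most $4\lambda/\kappa$. On the same line, $\varphi$ is at most half the integral of $|\partial_v\varphi|$ along the line. Integration over all such lines gives
$$\Pr\big(|\alpha^T\zeta|\le\lambda\big)\le2\pi\lambda/\kappa.$$
Therefore $\mathbb E|\alpha^T\zeta|\ge\int_0^{\kappa/(2\pi)}(1-2\pi\lambda/\kappa)\,d\lambda=\kappa/(4\pi)$. $\square$

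**Lemma 2.** *Every list satisfies $F(L)\le4\pi C(L)$.*

*Proof.* Put $V:=\{z\in\mathbb R^k\mid\sum_iz_iw_ib_{j_i}=0\}$ and $\alpha^p:=(w_i(a_{j_i})_p)_{i=1}^k$. Then $F_p(L)$ is the distance from $\alpha^p$ to $V^\perp$, which equals $\|\Pi\alpha^p\|_2$.

Let $z\in V\cap[-e,e]$, and define $u_p:=\operatorname{sgn}(z^T\alpha^p)$. Take $y^+$ and $y^-$ from (3) for $u$ and $-u$, and write $y^\pm=\bar y\pm\eta$. The two inequalities for row $j$ combine to
$$|a_j^Tu+b_j^T\eta|\le s_j(\bar y).$$
In particular $\bar y\in\mathcal Y$. As $z\in V$, we obtain
$$\sum_p|z^T\alpha^p|=\sum_iz_iw_i\big(a_{j_i}^Tu+b_{j_i}^T\eta\big)\le\ell_L(\bar y)\le C(L).$$
Substitute the vector $\zeta$ of Lemma 1 for $z$ and take expectations. $\square$

To control the cost we use exponential weights on $\mathcal Y$, a device from online learning in the spirit of [4]. Let $Z(L)$ be the average of $\exp(\ell_L/2)$ over $\mathcal Y$. Let $\theta(L)$ be the mean of the probability density on $\mathcal Y$ proportional to $\exp(\ell_L/2)$. It is an interior point of $\mathcal Y$.

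**Lemma 3.** *For every list $L$:*

*(i) appending a pair $(j,1/s_j(\theta(L)))$, for any $j$, at most doubles $Z(L)$;*

*(ii) $C(L)\le4\ln\big(2^\sigma Z(L)\big)$.*

*Proof.* (i) The value $Z(L)$ is multiplied by $\mathbb E\exp(X/2)$, where $X:=s_j(y)/s_j(\theta(L))$ and $y$ has the above density. The variable $X$ is non-negative and has mean $1$. It is either constant or has a log-concave density, because marginals of log-concave densities are log-concave [16]. Any such variable satisfies $\mathbb EX^k\le k!$ for all integers $k\ge0$ [9]. Hence $\mathbb E\exp(X/2)\le\sum_k2^{-k}=2$.

(ii) Let $\hat y$ maximize $\ell_L$ on $\mathcal Y$. Since $\ell_L$ is affine and non-negative on $\mathcal Y$, it is at least $C(L)/2$ on $(\hat y+\mathcal Y)/2$. This subset of $\mathcal Y$ has relative volume $2^{-\sigma}$, so $Z(L)\ge2^{-\sigma}\exp(C(L)/4)$. $\square$

The remaining ingredient is the determinant potential from recursive least squares; cf. [13].

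*Proof of Theorem 1.* Choose a list $L_0$ maximizing $\det M(L)$ subject to $C(L)\le\sigma$. To see that the maximum exists, merge pairs with equal indices by adding their weights. This preserves $C$ and does not decrease $\det M$. The feasible weights of lists without repetition form a compact set, since all $s_j$ are positive at an interior point of $\mathcal Y$. The maximum is positive because the $b_j$ span $\mathbb R^\sigma$. By scaling the weights, every list satisfies
$$\det M(L)\le\big(C(L)/\sigma\big)^{2\sigma}\det M(L_0). \tag{5}$$

Suppose that (4) has no solution. We construct $L_1,\dots,L_T$, where $T:=8\sigma$. Given $L_i$, let the $p$-th column $z_p$ of $Y$ be the minimizer defining $F_p(L_i)$. The pair $(\theta(L_i),Y)$ violates (4) in some row $j$. With $w:=1/s_j(\theta(L_i))$ and $r:=a_j+Y^Tb_j$, this means
$$w\|r\|_1>R.$$
Append $(j,w)$ to obtain $L_{i+1}$, and put $h_i:=w^2b_j^TM(L_i)^{-1}b_j$. Then
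$$\det M(L_{i+1})=(1+h_i)\det M(L_i).$$
Writing $z=z_p+\eta$ in the definition of $F_p$, we get
$$F_p(L_{i+1})^2=F_p(L_i)^2+\min_\eta\big(\eta^TM(L_i)\eta+w^2(r_p+b_j^T\eta)^2\big)=F_p(L_i)^2+\frac{w^2r_p^2}{1+h_i}.$$
Take square roots, sum over $p$, and use the triangle inequality in the plane:
$$F(L_{i+1})^2\ge F(L_i)^2+\frac{w^2\|r\|_1^2}{1+h_i}>F(L_i)^2+\frac{R^2}{1+h_i}. \tag{6}$$

Since $Z(L_0)\le\exp(\sigma/2)$, Lemma 3 gives
$$C(L_T)\le4\big(9\sigma\ln2+\sigma/2\big)<27\sigma.$$
By (5), $\prod_{i<T}(1+h_i)\le27^{2\sigma}$. Summing (6) and applying the AM–GM inequality, we obtain
$$F(L_T)^2>R^2\,T\prod_{i<T}(1+h_i)^{-1/T}\ge8\sigma R^2\,27^{-1/4}.$$
On the other hand, $F(L_T)\le108\pi\sigma$ by Lemma 2. Therefore
$$R<108\pi\cdot27^{1/8}\sqrt{\sigma/8}<182\sqrt\sigma,$$
which contradicts $R=200\sqrt\sigma$. $\square$

**Example 1.** The order $\sqrt\sigma$ cannot be improved. Let $\sigma$ be a power of two and $H$ a Hadamard matrix of order $\sigma$. (The case $\sigma=2$ is essentially [14, Example 1].) Consider
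$$Hx\le y,\qquad-Hx\le y,\qquad e^Ty\le1,\qquad y\ge0,$$
with $x^*=0$ and $x^\Delta=e$. Here $\mathcal X=\{x\mid\|Hx\|_1\le1\}$. From $\|Hx\|_1\le\sigma\|x\|_2\le\sigma^{3/2}\|x\|_\infty$ we get $\delta^*\ge\sigma^{-3/2}$.

A certificate for $\delta e$ satisfies $y_k\ge\|\delta H_{k\bullet}\pm Y_{k\bullet}\|_1$ for both signs, so $y_k\ge\delta\sigma$. Together with $e^Ty\le1$ this gives $\delta^{\rm a}\le\sigma^{-2}$. Hence $\delta^*\ge\sqrt\sigma\,\delta^{\rm a}$.

**Remark 1.** Condition (2) describes a polyhedron in $(t,y,Y)$. Thus one linear program also maximizes any non-negative weighted sum of individual symmetric tolerances $t_1,\dots,t_n$ within the factor $200\sqrt\sigma$.

## 3 Degenerate linear programs

Let $A$ have full row rank, and let $x^0$ be an optimal solution of
$$\min\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0. \tag{7}$$
Denote the support of $x^0$ by $P$. In statements about running time, the data are rational.

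### 3.1 Objective function coefficients

In this subsection $x^0$ is a basic solution with basis $B\supseteq P$ and non-basic index set $N$. Put $O:=B\setminus P$. The *degree of degeneracy* is $\sigma:=|O|$; it does not depend on the choice of $B$.

#### 3.1.1 Optimal solution invariancy

Let $\bar A:=A_B^{-1}A_N$, and let $\bar A_{O\bullet}$ consist of its rows indexed by $O$. By complementary slackness, $x^0$ is optimal for a cost vector $\gamma$ if and only if some $w$ satisfies $A^Tw\le\gamma$ with equality on $P$. Parametrize $w$ by its slacks $y:=\gamma_O-A_O^Tw$. The condition becomes solvability of
$$\gamma_N-\bar A^T\gamma_B+\bar A_{O\bullet}^Ty\ge0,\qquad y\ge0. \tag{8}$$
This is a system (1) in the parameters $\gamma$, with nominal point $c$ and $\sigma$ auxiliary variables. Theorem 1 therefore gives the following result.

**Theorem 2.** *Let $x^0$ be an optimal basic solution with degree of degeneracy $\sigma\ge1$. For any perturbation rates, one linear program of polynomial size gives a symmetric tolerance $\delta^{\rm a}\ge\delta^*/(200\sqrt\sigma)$ within which $x^0$ remains optimal.*

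The dual solution of a fixed basis is linear in $\gamma$. Hence $\delta^{\rm a}$ is also at least Wendell's tolerance of every optimal basis of $x^0$.

For the lower bounds we need a converse of (8).

**Lemma 4.** *Every system $Dx+Ey\le d$, $y\ge0$, with $y\in\mathbb R^\sigma$, is the system (8) of a basic solution with degree of degeneracy $\sigma$. Here $x$ is a part of the cost vector, and the other costs are fixed.*

*Proof.* Take the program
$$\min\ x^Tp+d^Tz\ \text{ subject to }\ p+D^Tz=e,\quad q-E^Tz=0,\quad p,q,z\ge0,$$
and its solution $(p,q,z)=(e,0,0)$ with basic variables $p,q$. Then (8) reads $d-Dx-Ey\ge0$, $y\ge0$. $\square$

In particular, Example 1 occurs in linear programming.

#### 3.1.2 Complexity of non-symmetric tolerances

We return to the notation of Section 2, with $x$ standing for the perturbed costs. Individual tolerances $t^-,t^+\ge0$ are *admissible* if $[x^*-t^-,x^*+t^+]$ is admissible. They are *maximal* if, in addition, no component can be increased. For a factor $g\ge1$, consider two tasks.

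**(A)** Find admissible $(t^-,t^+)$ such that $g\cdot(t^-,t^+)$ dominates *some* maximal pair componentwise.

**(B)** Approximate from below, within the factor $g$, the largest $\delta$ for which $[x^*,x^*+\delta e]$ is admissible.

For an interior point $x^*$, both can be solved exactly in $\mathcal N^{O(\sigma)}$ arithmetic operations. Indeed, each extremal direction of $\{w\ge0\mid w^TE=0\}$ has at most $\sigma+1$ non-zero entries. We can thus eliminate $y$, after which (B) is immediate and Algorithm 1 of [6] solves (A). The next theorem shows that even a very crude answer is essentially as expensive.

We use the Exponential Time Hypothesis (ETH) in the following equivalent form [7]: for some $\varepsilon>0$, 3-SAT with $\mu$ clauses cannot be solved in time $O(2^{\varepsilon\mu})$. The fingerprinting in the proof follows the approach of [10].

**Theorem 3.** *Let $f$ and $g$ be computable functions with positive integer values. Consider either task with the factor $g(\sigma)$, for a prescribed subset of the objective function coefficients at an optimal basic solution with degree of degeneracy $\sigma$.*

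*(i) Unless FPT = W[1], it cannot be solved in time $f(\sigma)\mathcal N^{O(1)}$.*

*(ii) Unless ETH fails, it cannot be solved in time $f(\sigma)\mathcal N^{o(\sigma)}$.*

*Proof.* We reduce from the following problem. Each of $\sigma$ players has a set of Boolean variables and a non-empty collection of allowed assignments to them. A *selection* picks one assignment for each player. We ask whether some selection is *consistent*, that is, agrees on all shared variables. Let $L\ge1$ bound the number of player–variable incidences.

For each variable, order the players that have it, and introduce one coordinate for each two consecutive players. To an assignment $Q$ of player $k$ attach a vector $u_Q\in\{-1,0,1\}^L$. Its entry in such a coordinate is the value of the variable if $k$ is the first of the two players, and minus that value if $k$ is the second. All other entries are zero. For a selection $Q_1,\dots,Q_\sigma$, the sum $\sum_ku_{Q_k}$ has entries in $\{-1,0,1\}$, and it vanishes exactly when the selection is consistent.

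Write $g=g(\sigma)$ and choose a prime $q$ with $gL<q\le2gL$. Let $p_Q$ be the polynomial over $\mathbb F_q$ of degree less than $L$ with coefficient vector $u_Q$. Index $n:=q^\sigma$ parameters by the tuples $(\alpha,\beta_1,\dots,\beta_\sigma)\in\mathbb F_q^{\sigma+1}$ with $\sum_k\beta_k=0$. For an assignment $Q$ of player $k$, let $a_Q\in\{0,1\}^n$ indicate the tuples with $p_Q(\alpha)=\beta_k$.

The positions where all of $a_{Q_1},\dots,a_{Q_\sigma}$ equal one correspond to the roots of $\sum_kp_{Q_k}$. There are $q$ of them for a consistent selection, and at most $L-1$ otherwise.

Put $\eta:=1/(\sigma n)$ and $x^*:=0$. Apply Lemma 4 to the system
$$a_Q^Tx\le y_k\quad\text{for each player $k$ and each of its assignments $Q$},$$
$$e^Ty-(\sigma-1)e^Tx\le L,\qquad-\eta e\le x\le e,\qquad y\ge0.$$
The point $x^*$ is interior to $\mathcal X$.

Suppose that no selection is consistent. Given $x\in[-\eta e,e]$ with positive part $x^+$, put $y_k:=\max_Qa_Q^Tx^+$, attained at $Q_k$. Then $y_k\ge0$ and $y_k\ge a_Q^Tx$ for all assignments $Q$ of player $k$. Moreover,
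$$e^Ty-(\sigma-1)e^Tx\le\Big(\sum_ka_{Q_k}-(\sigma-1)e\Big)^Tx^++(\sigma-1)n\eta\le(L-1)+1.$$
Hence $\mathcal X=[-\eta e,e]$, and $(\eta e,e)$ is the only maximal pair. The box returned in either task contains $[0,e/g]$.

Suppose that a consistent selection exists. Let $x$ equal $1/g$ on its $q$ common positions and zero elsewhere. Any feasible $y$ has $y_k\ge q/g$ for all $k$, so $e^Ty-(\sigma-1)e^Tx\ge q/g>L$. Thus $[0,e/g]$ is not admissible. Either task therefore decides whether a consistent selection exists.

(i) To find a $\kappa$-clique in a graph with $\nu$ vertices, use as variables the bits of $\kappa$ vertex names. There is one player for each pair of names, and its assignments are the pairs of adjacent vertices. Then $\sigma=\binom\kappa2$ and $L=O(\sigma\log\nu)$. Hence $n\le(2gL)^\sigma\le f'(\kappa)\,\nu$ for a computable $f'$, and we have a parameterized reduction from the W[1]-hard clique problem.

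(ii) Split the $\mu$ clauses of a 3-SAT formula evenly among $\sigma$ players, and allow each player the assignments satisfying its clauses. Take $L=3\mu$. For fixed $\sigma$, the construction time and $\mathcal N$ are at most $2^{3\mu/\sigma}$ times a polynomial in $\mu$. With $\sigma$ a large enough constant, the assumed algorithm would solve 3-SAT in time $O(2^{\varepsilon\mu})$ for any given $\varepsilon>0$. $\square$

#### 3.1.3 Complexity of symmetric tolerances

Example 1 limits one method only. For general algorithms we use the Strongish Planted Clique Hypothesis (SPCH) of Manurangsi, Rubinstein and Schramm [15]. It asserts that, for some $\beta\in(0,1/2)$, no algorithm with running time $\nu^{o(\log\nu)}$ does both of the following:

- it accepts the random graph $G(\nu,1/2)$ with probability at most $1/3$;
- it accepts this graph with a randomly planted clique of size $\lceil\nu^\beta\rceil$ with probability at least $2/3$.

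As in [15], our reduction works with cliques of size $o(\log\nu)$ and counts the edges that they force in a random graph.

**Theorem 4.** *Assume SPCH. Let $\varepsilon>0$ and let $f$ be computable. No algorithm with running time $f(\sigma)\mathcal N^{O(1)}$ approximates the maximal symmetric tolerance of an optimal basic solution within the factor $\sigma^{1/3-\varepsilon}$, even if all rates are $0$ or $1$.*

*Proof.* *Construction.* Let $G$ have $\nu$ vertices and put $\ell:=\log\nu$; logarithms in this proof are binary. Let $\sigma:=q^3$, where the integer $q$ tends to infinity with $\nu$ so slowly that $f(\sigma)\le\nu$ and $q^\sigma\le\sqrt\ell$.

For every $\tau\in\{1,\dots,q\}^\sigma$ create $\lceil\ell/(q^{\sigma-1}\log q)\rceil$ *slots* of type $\tau$. Player $k\in\{1,\dots,\sigma\}$ *owns* the slots with $\tau_k=1$. Each player owns $S=\Theta(\ell/\log q)$ slots, and there are $K=qS$ slots in total. Distribute the vertices evenly among the slots, independently of the edges.

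A *label* of player $k$ is a clique consisting of one vertex from each slot that $k$ owns. Identify the vertices with distinct vectors in $\{0,1\}^p$, where $p:=\lceil\ell\rceil$. The parameters are indexed by pairs $(s,\xi)$ of a slot and a vector $\xi\in\{0,1\}^p$. For a label $Q$ put
$$(a_Q)_{s,\xi}:=\begin{cases}2^{-p}(-1)^{v^T\xi}&\text{if $Q$ has the vertex $v$ in slot $s$,}\\0&\text{if $Q$ has no vertex in slot $s$.}\end{cases}$$
Apply Lemma 4, with $x^*=0$ and $x^\Delta=e$, to
$$a_Q^Tx\le y_k\ \ \text{for each label $Q$ of each player $k$},\qquad e^Ty\le1,\qquad y\ge0.$$
The instance is built in time $\nu^{S+O(1)}=\nu^{o(\log\nu)}$. Eliminating $y$ shows that
$$1/\delta^*=\Phi:=\max\Big\|\sum_ka_{Q_k}\Big\|_1,$$
where the maximum is over selections of at most one label for each player.

*Planted graph.* Since $K=O(\ell^2)$, the planted clique meets every slot with probability $1-o(1)$. Choose one of its vertices in each slot, and let all players use these vertices. This gives $\Phi\ge\sigma S$.

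*Random graph.* We show that $\Phi=O(\sigma S\log^2q/q)$ with probability $1-o(1)$.

For a selection, let $H$ be the union of the selected cliques. The subgraph of $H$ induced by a vertex set $U$ is determined by $U$ and by the set of players using each of its vertices. For $|U|=u$ there are at most $(\nu2^\sigma)^u$ such descriptions. A fixed graph with at least $(2\ell+\sigma)u$ edges lies in $G$ with probability at most $(\nu^22^\sigma)^{-u}$. By the union bound, with probability $1-o(1)$, for every selection each non-empty $U$ spans fewer than $(2\ell+\sigma)|U|$ edges of $H$.

Assume this event and fix a selection. By repeatedly removing a vertex of minimum degree, we can order the vertices of $H$ so that each has at most $r:=\lceil5\ell\rceil$ earlier neighbours. For large $\nu$ we have $q\le r$ and $S\le r\le K$.

Let $\omega_v$ be the number of selected cliques containing $v$, and put $I(j):=\sum_{v:\,\omega_v\ge j}\omega_v$. We claim that
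$$I(j)=O(\sigma S\log^2q/j)\qquad\text{for } j=1,\dots,q. \tag{9}$$

Fix $v$ with $\omega_v\ge j$. The *rank* of $v$ in a selected clique through $v$ is the number of vertices of that clique preceding $v$. Let $W$ be a set of exactly $r$ slots containing all earlier neighbours of $v$. Take any $j$ players using $v$, and let $o(s)$ be the number of them that own slot $s$. For a uniformly random slot, $o(s)$ is binomial with parameters $j$ and $1/q$. Hence $\sum_s2^{o(s)}=K(1+1/q)^j\le3K$, and Jensen's inequality gives
$$\sum_{s\in W}o(s)\le r\log(3K/r)\le r\log(3q)=:\Lambda.$$
So the ranks of $v$ in these $j$ cliques sum to at most $\Lambda$.

Averaging over the choices of $j$ players, the mean rank of $v$ in its $\omega_v$ cliques is at most $\Lambda/j$. Its rank is therefore at most $2\Lambda/j$ in at least half of them. Each clique has at most $2\Lambda/j+1$ vertices of such a rank. Consequently $I(j)\le2\sigma(2\Lambda/j+1)$. This proves (9), because $j\le\Lambda=O(S\log^2q)$.

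The functions $\xi\mapsto(-1)^{v^T\xi}$ are orthogonal. Thus slot $s$ contributes at most $(\sum_{v\in s}\omega_v^2)^{1/2}$ to $\|\sum_ka_{Q_k}\|_1$. Separate the vertices with $\omega_v>q$ and apply the Cauchy–Schwarz inequality over the slots:
$$\Big\|\sum_ka_{Q_k}\Big\|_1\le I(q)+\Big(K\sum_{v:\,\omega_v\le q}\omega_v^2\Big)^{1/2}\le I(q)+\Big(K\sum_{j=1}^qI(j)\Big)^{1/2}.$$
By (9) and $K=\sigma S/q^2$, the right-hand side is $O(\sigma S\log^2q/q)$.

With probability $1-o(1)$ in each case, the values of $\delta^*$ are thus separated by a factor $\Omega(q/\log^2q)$, which eventually exceeds $\sigma^{1/3-\varepsilon}$. The assumed algorithm would distinguish the two distributions in time $\nu^{o(\log\nu)}$, contrary to SPCH. $\square$

### 3.2 Right-hand side coefficients

Theorem 1 also applies to perturbations of $b$, where multiple optimal solutions play the role of degeneracy. Let $x^0$ be optimal for (7), not necessarily basic, and suppose that $A_P$ has full row rank $m$.

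By complementary slackness, a right-hand side $\beta$ admits an optimal solution with support $P$ exactly when $A_Px_P=\beta$ has a positive solution. These $\beta$ form the interior of the cone $\{A_Px_P\mid x_P\ge0\}$. Passing to the closed cone does not change the supremum of the symmetric tolerances.

Let $G$ be a right inverse of $A_P$, and let the columns of $W$ form a basis of its kernel. The closed cone is described by
$$G\beta+Wy\ge0,$$
a system (1) with $|P|-m$ auxiliary variables. If $|P|>m$, one linear program therefore approximates the supremal symmetric tolerance for support set invariancy within the factor $200\sqrt{|P|-m}$. If $|P|=m$, it gives the exact value.
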